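\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathbf i}
\newcommand{\ad}{\operatorname{ad}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}
\title{Limit laws for stochastic gradient descent:\\
Smooth densities on analytic manifolds\\
for very fast decaying learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With learning rates $\gamma/n^\nu$, $\nu>1$, stochastic gradient descent (SGD) comes to rest at a random point which in general is not a minimizer. We determine the structure of the law of this point for every finite family of real analytic losses for which the iterates stay bounded. Each iterate takes only finitely many values. The limit law is nevertheless always a finite mixture of smooth densities on analytic submanifolds, point masses being the case of dimension zero. No non-degeneracy is assumed, and no value of $\gamma$ or $\nu$ is excluded. An explicit Lie algebra gives the tangent spaces, and hence a necessary and sufficient condition for a Lebesgue density. This condition can hold where H\"ormander's condition fails. For non-degenerate noise the optimal Gevrey order of the density is exactly $\nu$.
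\end{abstract}

\tableofcontents

\section{Introduction}

The convergence theory of stochastic gradient descent (SGD) mostly concerns learning rates with an infinite sum (cf., e.g., \cite{DK,FGJ,MHKC}). Jentzen and von Wurstemberger \cite{JW} analyzed the whole family $\gamma/n^\nu$, $\gamma,\nu\in(0,\infty)$, for a quadratic problem. They found essentially sharp rates for $\nu\le1$, and showed that the mean square error stays bounded away from zero for $\nu>1$. In this last regime the iterates still converge, but to a random point $\Theta_\infty$. We ask how this point is distributed.

On a finite data set every iterate is finitely supported, so the limit law could conceivably be fractal. For the problem in \cite{JW} it is the law of a series of independent terms. Such series are well studied (cf., e.g., \cite{JeWi,PPPT}). In particular, Albert and Kiessling \cite{AK} showed that the Fourier transform of the law of $\sum\pm n^{-\nu}$ is $O(\exp(-c|t|^{1/\nu}))$. For other losses $\Theta_\infty$ comes from an infinite composition of non-commuting maps, and its Fourier transform does not factorize.

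The regularity results for nonlinear recursions that we know of start from continuous randomness. H\"ormander's theorem \cite{Ho} concerns diffusions. Its discrete-time version by Rey \cite{Rey} assumes a bracket condition and a noise law which dominates a multiple of Lebesgue measure on a ball. In \cite{BHS} the SGD iterates inherit a density from the initial value. Here the initial value is deterministic, the noise is atomic, and no bracket condition is assumed.

We need some terminology. A function $\varphi\in C_c^\infty(\R^k)$ has \emph{Gevrey order $s$} if $\sup|\partial^\beta\varphi|\le C^{|\beta|+1}(\beta!)^s$ for some $C$ and all $\beta$. Let $M\subseteq\R^d$ be an embedded real analytic submanifold. A probability measure has a \emph{density of Gevrey order $s$ on $M$} if it is carried by a compact subset of $M$ and some analytic diffeomorphism of $M$ onto an open ball maps it to a measure with such a density. If $M$ is a point, this means that the measure is a point mass. For a space $\cL$ of vector fields we write $\cL(y)=\{W(y)\colon W\in\cL\}$.

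\begin{theorem}\label{intro}
Let $d,m\in\N$, $\gamma\in(0,\infty)$, $\nu\in(1,\infty)$, $\xi\in\R^d$, let $F_1,\dots,F_m\colon\R^d\to\R$ be real analytic, let $X_n$, $n\in\N$, be i.i.d.\ with support $\{1,\dots,m\}$, let
\[
\Theta_0=\xi,\qquad \Theta_n=\Theta_{n-1}-\tfrac{\gamma}{n^\nu}\nabla F_{X_n}(\Theta_{n-1}),
\]
assume that the iterates stay in a deterministic bounded set, and let $\Sigma$ be the support of the law of $\Theta_\infty=\lim_n\Theta_n$. Then
\begin{enumerate}[(i)]
\item there exist $N\in\N$ and $s<\infty$ such that, for each $w\in\{1,\dots,m\}^N$, the law of $\Theta_\infty$ given $(X_1,\dots,X_N)=w$ has a density of Gevrey order $s$ on an analytic submanifold $M_w$,
\item it holds that $T_yM_w=\cL(y)$ for all $y\in M_w$, where $\cL$ is a Lie algebra of vector fields which depends only on $F_1,\dots,F_m,\gamma,\nu$,
\item the law of $\Theta_\infty$ is absolutely continuous if and only if $\cL(y)=\R^d$ for all $y\in\Sigma$, and in that case its density is smooth, and
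\item if the vectors $\nabla F_i(y)-\nabla F_j(y)$ span $\R^d$ for every $y\in\Sigma$, then this density has Gevrey order $s$ if and only if $s\ge\nu$.
\end{enumerate}
\end{theorem}

Theorem~\ref{intro} is contained in Theorem~\ref{main} below. The boundedness assumption holds for every $\gamma$ if the gradients grow at most linearly, and for all small $\gamma$ in general. The $M_w$ may have different dimensions, and (i) is false for $C^\infty$ losses (see Subsection~\ref{examples}). One consequence of (i) is that the first $N$ samples almost surely decide whether SGD converges to a global minimizer.

The algebra $\cL$ is computed by a formal recursion. For irrational $\nu$ it does not depend on $\gamma$ or $\nu$. It is then the ideal generated by the differences of the modified vector fields of the gradient steps (Proposition~\ref{ideal}). It can be larger than the Lie algebra generated by the gradients. For example, we obtain a planar density for a two-layer linear network all of whose gradients are tangent to one family of curves.

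The proof has three parts. In Section~\ref{basic} we remove the drift and expand the resulting maps in convergent factorial series. This shows that they preserve the integral manifolds of $\cL$ exactly, and not merely to all orders in $1/n$. In Section~\ref{upper} we approximate motion in every direction of $\cL$ by short words in these maps and their inverses, and deduce Fourier decay. In Section~\ref{lower} we prove a lower bound for the Gevrey order and assemble the main result.

Several tools are borrowed. Factorial series are classical \cite{No}. Modified vector fields come from backward error analysis \cite[Chapter~IX]{HLW}, and related Lie algebras describe accessibility in control theory \cite{SJ,JS}. Vector fields are obtained as limits of words in near-identity maps in \cite{Nak,LR}. Our use of finite differences recalls \cite{Wr}. The passage from short words to $L^2$ contraction follows the idea of \cite{DSC}; see also \cite{Do} for compact groups.

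\section{Basic properties of SGD with summable learning rates}\label{basic}

This section constructs $\cL$, identifies it (Proposition~\ref{ideal}), and proves that its integral manifolds are invariant (Lemma~\ref{leaf}). The letters $c,C$ denote positive constants which may change from line to line. We write $\Delta$ for the forward difference in $n$ and $(\lambda)_j=\lambda(\lambda+1)\cdots(\lambda+j-1)$. Vector fields are identified with derivations.

\subsection{Setting}

\begin{setting}\label{set}
Assume the hypotheses of Theorem~\ref{intro}, let $p_i=\P(X_1=i)$, $\gamma_n=\gamma n^{-\nu}$, $V_i=-\nabla F_i$, $S_{n,i}=\id+\gamma_nV_i$, let $K_0$ be a closed ball whose interior contains the closure of the set of all possible iterates, and let
\[
\Lambda=\{a(\nu-1)+b\colon a,b\in\N_0\}=\{0<\lambda_1<\lambda_2<\cdots\}.
\]
Let $\widehat S_i(h)\phi$ be the Taylor series in $h$ of $\phi\circ(\id+hV_i)$, let the modified vector fields $Z_{i,k}$ be given by $\log\widehat S_i(h)=\sum_{k\ge1}h^kZ_{i,k}$, and let $\cI$ be the ideal generated by all $Z_{i,k}-Z_{j,k}$ in the Lie algebra generated by all $Z_{i,k}$.
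\end{setting}

Thus $Z_{i,1}=V_i$ and $Z_{i,2}=-\frac12(DV_i)V_i$. The set $\Lambda$ is locally finite, is closed under addition, and contains $1$ and $\nu$. Every finite sample sequence has positive probability. Hence $|\Theta_n-\Theta_\infty|\le Cn^{1-\nu}$ along every sequence in $\{1,\dots,m\}^\N$.

\subsection{On factorial series}

Let $e_\lambda(n)=\Gamma(n)/\Gamma(n+\lambda)$. For a compact convex $K\subseteq\R^d$ let $K^\varepsilon$ be the union of the open complex polydiscs of radius $\varepsilon$ centered in $K$. For $N\ge3$ let $\cA(K,\varepsilon,N)$ be the space of sequences
\[
a(n)=\sum_{\lambda\in\Lambda}a_\lambda e_\lambda(n),\quad n\ge N,
\qquad\text{with}\qquad
\|a\|=\sum_{\lambda\in\Lambda}e_\lambda(N)\sup_{K^\varepsilon}|a_\lambda|<\infty,
\]
where the $a_\lambda$ are holomorphic on $K^\varepsilon$ and real at real points. For vectors we use the maximum of the norms of the components.

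\begin{lemma}\label{fact}
Let $\cA=\cA(K,\varepsilon,N)$ and $a\in\cA$. Then
\begin{enumerate}[(i)]
\item $a(n)$ has an asymptotic expansion in the powers $n^{-\lambda}$, $\lambda\in\Lambda$, uniformly on $K^\varepsilon$, and if $a_0=0$, then $\|a\|\to0$ as $N$ is increased,
\item if $x\in K^\varepsilon$ and $a(n)(x)=O(n^{-A})$ for every $A$, then $a_\lambda(x)=0$ for all $\lambda$,
\item $\cA$ is a Banach algebra which contains $(\gamma_n)$,
\item $(Ta)(n)=\sum_{l\ge n}\gamma_la(l)$ defines an operator on $\cA$ of norm $O(N^{1-\nu})$ with $(Ta)_0=0$, and
\item for $u\in\cA(K,2\varepsilon,N)$ the map $b\mapsto u\circ(\id+b)$ sends $\{b\in\cA^d\colon\|b\|\le\varepsilon/2\}$ into $\cA$, is bounded by $2^d\|u\|$, and has Lipschitz constant at most $C_d\|u\|/\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{fact}]
The ratio $e_\lambda(n)/e_\lambda(N)=\prod_{l=N}^{n-1}l/(l+\lambda)$ is at most $1$ and is non-increasing in $\lambda$. Hence
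\begin{equation}\label{tail}
\sum_{\lambda\ge\mu}e_\lambda(n)\sup|a_\lambda|\le\|a\|\,e_\mu(n)/e_\mu(N)=O(n^{-\mu}).
\end{equation}
By Stirling's series, $n^\lambda e_\lambda(n)$ has an expansion in powers of $1/n$ with constant term $1$. This gives (i). It also gives (ii), by considering the least $\lambda$ with $a_\lambda(x)\ne0$. In particular, the coefficients are unique and $\cA$ is a Banach space.

Gauss's formula for ${}_2F_1(\lambda,\mu;n+\lambda+\mu;1)$ and a telescoping sum give
\begin{equation}\label{ident}
e_\lambda e_\mu=\sum_{j\ge0}\frac{(\lambda)_j(\mu)_j}{j!}\,e_{\lambda+\mu+j},
\qquad
\sum_{l\ge n}e_\lambda(l)=\frac{e_{\lambda-1}(n)}{\lambda-1}\quad(\lambda>1).
\end{equation}
All coefficients here are non-negative. Evaluation at $n=N$ therefore yields $\|ab\|\le\|a\|\|b\|$.

The function $h(z)=(-\log(1-z)/z)^{\nu-1}=\sum_jh_jz^j$ is holomorphic in the unit disc and is bounded by $C/(1-|z|)$. Thus $h_j=O(j)$. Since $\Gamma(\nu+j)e_{\nu+j}(3)=O(j^{-3})$, the series
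\[
\Gamma(\nu)\,n^{-\nu}=\int_0^1(1-z)^{n-1}z^{\nu-1}h(z)\,dz=\sum_{j\ge0}h_j\Gamma(\nu+j)\,e_{\nu+j}(n)
\]
converges absolutely for $n\ge3$. This proves (iii). Let $\bar\gamma(n)$ be the series for $\gamma_n$ with its coefficients replaced by their moduli. Then $\bar\gamma(n)=O(n^{-\nu})$ by \eqref{tail}, and positivity in \eqref{ident} gives $\|Ta\|\le\|a\|\sum_{l\ge N}\bar\gamma(l)$. This proves (iv).

Finally, Cauchy's estimate bounds the norm of $\partial^\beta u/\beta!$ in $\cA$ by $\varepsilon^{-|\beta|}\|u\|$. Item (v) follows from $u\circ(\id+b)=\sum_\beta b^\beta\partial^\beta u/\beta!$.
\end{proof}

\subsection{Removal of the drift}

Call a sequence of maps \emph{admissible} if it has the form $\id+a$ with $a\in\cA(K_0,\varepsilon,N)^d$ and $a_0=0$. We freely decrease $\varepsilon$ and increase $N$. By Lemma~\ref{fact}, admissible sequences are closed under termwise composition. They form a group, because the contraction principle solves $b=-a\circ(\id+b)$ for large $N$.

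The contraction principle also solves $b=-T(V_1\circ(\id+b))$. The admissible sequence $\Phi=\id+b$ then satisfies $\Phi_{n+1}=S_{n,1}\circ\Phi_n$. Put
\[
g_{n,i}=\Phi_{n+1}^{-1}\circ S_{n,i}\circ\Phi_n=\Phi_n^{-1}\circ S_{n,1}^{-1}\circ S_{n,i}\circ\Phi_n,
\qquad Y_n=\Phi_{n+1}^{-1}(\Theta_n).
\]
The sequences $(g_{n,i})_n$ are admissible. For large $n$ we have
\begin{equation}\label{Y}
Y_n=g_{n,X_n}(Y_{n-1}),\qquad g_{n,1}=\id,\qquad g_{n,i}=\id+\gamma_n(V_i-V_1+o(1)),
\end{equation}
and $Y_n\to\Theta_\infty$.

More generally, call $(g_n)$ \emph{expandable} if the $g_n$ are holomorphic on a fixed complex neighborhood, are real at real points, and have a uniform asymptotic expansion $\id+\sum_{t\ge1}n^{-\lambda_t}a_t$. After shrinking the neighborhood, this property is preserved by composition, inversion, and the shift $n\mapsto n+1$. Taylor's formula gives $\phi\circ g_n\sim\widehat g(n)\phi$ for analytic $\phi$, where $\widehat g(n)$ is a formal series of differential operators with constant term $1$. We have $\widehat{g\circ h}=\widehat h\,\widehat g$. Since $\widehat g$ is multiplicative, its formal logarithm is a derivation. So we can write
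\[
\log\widehat g_i(n)=\sum_{t\ge1}n^{-\lambda_t}W_{i,t}
\]
with analytic vector fields $W_{i,t}$. \emph{We define $\cL$ to be the Lie algebra generated by all $W_{i,t}$.}

\subsection{Identification of the Lie algebra}

Define formal series of operators on vector fields and of vector fields by
\[
E(h)=\exp\Big(\sum_{k\ge1}h^k\ad Z_{1,k}\Big)=1+\sum_{k\ge1}h^kE_k,
\]
\[
B_i(h)=\log\big(\widehat S_i(h)\widehat S_1(h)^{-1}\big)=\sum_{k\ge1}h^kB_{i,k}.
\]
Let $Q(n)$ be conjugation by $\widehat\Phi(n)$. The definitions of $\Phi$ and $g_{n,i}$ give
\begin{equation}\label{Q}
Q(n+1)=Q(n)E(\gamma_n),\qquad \sum_{t\ge1}n^{-\lambda_t}W_{i,t}=Q(n)B_i(\gamma_n).
\end{equation}
The first equation has only one solution with constant term $1$. Indeed, if the difference of two solutions had least exponent $\lambda>0$, then its forward difference would have least exponent $\lambda+1$, whereas the equation requires at least $\lambda+\nu$. Thus \eqref{Q} computes $\cL$ from $F_1,\dots,F_m,\gamma,\nu$.

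\begin{prop}\label{ideal}
Assume Setting~\ref{set}. Then $V_i-V_j\in\cL$ for all $i,j$, and $\cL\subseteq\cI$. If $\nu$ is irrational, then $\cL=\cI$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{ideal}]
The first claim follows from \eqref{Y}. Let $U_{i,k}$ be the finite-dimensional span of the fields $E_{k_1}\cdots E_{k_r}B_{i,k_0}$ with $r\ge0$ and $k_0+\dots+k_r=k$. The $E_k$ and the $\ad Z_{1,k}$ generate the same associative algebra. So the $U_{i,k}$ generate the smallest Lie algebra $\mathcal J$ which contains all $B_{i,k}$ and is stable under all $\ad Z_{1,k}$. The Baker--Campbell--Hausdorff formula gives $B_{i,k}\in\cI$. Applied to $\widehat S_i=e^{B_i}\widehat S_1$, it also gives $Z_{i,k}-Z_{1,k}\in\mathcal J$. Hence $\mathcal J=\cI$.

For $\mu>0$ the operator $\Delta$ maps the formal series with exponents in $\mu+\N_0$ bijectively onto those with exponents in $\mu+1+\N_0$. We may therefore write $Q=\sum_{q\ge0}Q_q$, where
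\[
Q_0=1,\qquad \Delta Q_q=\sum_{k=1}^q\gamma_n^k\,Q_{q-k}E_k,
\]
and $Q_q$ has exponents in $q(\nu-1)+\N_0$. Its coefficients are polynomials in the $E_k$. Thus $W_{i,t}\in\sum_kU_{i,k}$, and $\cL\subseteq\cI$.

Now let $\nu$ be irrational. Fix $i$ and $q$, and let $\ell$ be a linear functional on vector fields which vanishes on all $W_{i,t}$. It suffices to show that $\ell$ vanishes on $U_{i,q}$.

The series $x_j=\gamma(n+j)^{-\nu}$, $j\ge0$, are algebraically independent over $\R$. To see this, note that a polynomial relation would hold for large real $n$. Analytic continuation around $n=-j$ multiplies $x_j$ alone by $e^{-2\pi\ii\nu}$, which has infinite order. So the polynomial vanishes on a product of infinite sets and is zero. Let $\mathbb K=\R(x_0,x_1,\dots)$.

Put $u_J=E(x_0)\cdots E(x_{J-1})B_i(x_J)$, and let $u_{J,k}$ be its homogeneous part of degree $k$ in the $x_j$. Replacing $n$ by $n+J$ in \eqref{Q} gives $\ell(Qu_J)=0$. The terms with exponents in $q\nu+\Z$ yield
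\begin{equation}\label{ann}
\sum_{k=1}^q\ell(Q_{q-k}u_{J,k})=0\qquad(J\ge0).
\end{equation}
Regard $\bar u_J=(u_{J,k})_{k\le q}$ as an element of $U\otimes\mathbb K$, where $U$ is the external direct sum $U_{i,1}\oplus\dots\oplus U_{i,q}$. The operator $E_k$ acts on $U$ by raising degrees by $k$ and discarding degrees above $q$. Hence each $E(x_j)$ is invertible.

Choose $J$ such that the span $P$ of $\bar u_0,\dots,\bar u_J$ contains all $\bar u_{J'}$. The space $P$ is defined by linear equations over $\R(x_0,\dots,x_J)$. It therefore contains every coefficient of $\bar u_{J'}$, $J'>J$, viewed as a polynomial in $x_{J+1},\dots,x_{J'}$. These coefficients include all vectors $E(x_0)\cdots E(x_J)E_{k_1}\cdots E_{k_r}B_{i,k_0}$, so $P=U\otimes\mathbb K$. By linearity, \eqref{ann} holds for every element of $U$ in place of $\bar u_J$. On the last summand it says that $\ell$ vanishes on $U_{i,q}$.
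\end{proof}

\subsection{Invariant manifolds}

We use Nagano's theorem \cite{Nag}: for any Lie algebra $\cL$ of real analytic vector fields and any point $y$, there is an analytic submanifold $M\ni y$ with $T_xM=\cL(x)$ for all $x\in M$. Let $k=\dim\cL(y)$. After shrinking $M$, there is an analytic chart $(\psi,\phi)$ from a neighborhood of $y$ onto a product of open balls in $\R^k\times\R^{d-k}$ which sends $y$ to $0$ and satisfies $M=\{\phi=0\}$. We call $M$ a \emph{local leaf at $y$}.

\begin{lemma}\label{leaf}
Assume Setting~\ref{set}, let $y\in K_0$, and let $M$ be a local leaf at $y$. Then there exist $\varepsilon>0$ and $N$ such that $g_{n,i}^{\pm1}(x)\in M$ for all $n\ge N$, all $i$, and all $x\in M$ with $|x-y|<\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{leaf}]
By Lemma~\ref{fact}(v), the components of $(\phi\circ g_{n,i}^{\pm1})_n$ belong to $\cA(\{y\},\varepsilon,N)$ for suitable $\varepsilon,N$. Their asymptotic expansion is $\exp(\pm\sum_tn^{-\lambda_t}W_{i,t})\phi$. It vanishes on $M$, because the $W_{i,t}$ are tangent to $M$. Lemma~\ref{fact}(ii) now shows that $\phi(g_{n,i}^{\pm1}(x))=0$ for every $n\ge N$.
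\end{proof}

\section{Upper estimates for the Fourier transform}\label{upper}

In this section we work in the coordinates of a local leaf. Proposition~\ref{attain} supplies words which move in prescribed directions, and Proposition~\ref{fourier} turns them into Fourier decay.

\subsection{Local setting}

\begin{setting}\label{loc}
Let $\nu$, $\Lambda$, $X_n$, $p_i$ be as in Setting~\ref{set}, let $k\ge1$, let $(g_{n,i})_n$, $1\le i\le m$, be expandable near $0\in\mathbb C^k$ with $g_{n,1}=\id$ and $g_{n,i}=\id+O(n^{-\nu})$, let $\cL$ be the Lie algebra generated by the coefficients of the $\log\widehat g_i$, and let
\[
G_n=\lim_{l\to\infty}g_{l,X_l}\circ\dots\circ g_{n,X_n}.
\]
\end{setting}

For large $n$ the map $G_n$ is holomorphic on a fixed neighborhood of $0$, and $G_n=\id+O(n^{1-\nu})$ uniformly in the samples. Estimates for maps are always uniform on some complex neighborhood of $0$. They therefore hold for the first derivatives as well.

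Let $A\ge\nu$ and $\delta\in\{0,\frac15\}$. We call a vector field $W$ \emph{$(A,\delta)$-attainable} if
\[
n^A(w_n-\id)\to W
\]
for some maps $w_n$, where $w_n$ is a composition of at most $Cn^\delta$ maps $g_{l,i}^{\pm1}$ with $n\le l\le n+Cn^\delta$.

If $W$ is $(A,\delta)$-attainable and $W'$ is $(A',\delta)$-attainable, then $[W,W']$ is $(A+A',\delta)$-attainable. Indeed, Taylor's formula gives
\begin{equation}\label{comm}
(w_n\circ w_n')^{-1}\circ w_n'\circ w_n=\id+n^{-A-A'}\big((DW')W-(DW)W'+o(1)\big).
\end{equation}

\subsection{On integer sequences with prescribed moments}

\begin{lemma}\label{moments}
Let $J\in\N$. Then there exists $C$ such that for all integers $H\ge2$ and $\kappa_0,\dots,\kappa_{J-1}$ with $|\kappa_j|\le H^j$ there are integers $c_0,\dots,c_{JH}$ with
\[
\sum_l|c_l|\le CH\qquad\text{and}\qquad\sum_lc_l\binom lj=\kappa_j\quad(0\le j<J).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{moments}]
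We need a polynomial $c(z)=\sum c_lz^l$ with $c(1+t)\equiv\sum\kappa_jt^j$ modulo $t^J$. We build it in $J$ steps. Suppose that $\sum_{j\le e<J}\kappa_e't^e$ remains to be produced, where $|\kappa_e'|\le C_jH^e$ and $C_0=1$. Write $|\kappa_j'|=\sum_{b=0}^jd_bH^b$ with integers $0\le d_b<H$ for $b<j$ and $0\le d_j\le C_j$. Consider
\[
\operatorname{sgn}(\kappa_j')\sum_{b=0}^jd_b(z-1)^{j-b}(z^H-1)^b.
\]
This polynomial has degree at most $JH$, and the moduli of its coefficients sum to at most $2^j(jH+C_j)$. At $z=1+t$ it equals $\kappa_j't^j$ plus higher powers. For $j<e<J$ the coefficient of $t^e$ has modulus at most $\sum_bd_b(JH)^{b+e-j}\le J^JC_jH^e$. We subtract this polynomial and continue with $C_{j+1}=(1+J^J)C_j$.
\end{proof}

\subsection{Attainability of all directions}

Only the leading coefficient of $\log\widehat g_i$ is attainable in an obvious way. We isolate the later ones by combining steps taken at nearby times.

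\begin{prop}\label{attain}
Assume Setting~\ref{loc}. Then every element of $\cL$ is a linear combination of fields each of which is $(A,\frac15)$-attainable for some $A$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{attain}]
Fix $i$ and $q$. By \eqref{comm}, it suffices to find attainable fields which generate the same Lie algebra as the first $q$ coefficients of $\log\widehat g_i$.

\emph{Step 1: Passage to maps very close to the identity.} Put $h_n^{(0)}=g_{n,i}$ and $h_n^{(a+1)}=(h_n^{(a)})^{-1}\circ h_{n+1}^{(a)}$. Thus $h_n^{(a)}$ is a word of length $2^a$ in $g_{n,i}^{\pm1},\dots,g_{n+a,i}^{\pm1}$. If $Z=\log\widehat h^{(a)}$, then $\log\widehat h^{(a+1)}=\log(e^{Z+\Delta Z}e^{-Z})$. This equals $\Delta Z$ plus brackets each of which contains both $Z$ and $\Delta Z$. Induction on $a$ gives
\[
\log\widehat h^{(a)}(n)=\sum_{t\ge1}n^{-a-\lambda_t}W_t^{(a)},
\]
where $W_t^{(a+1)}+(a+\lambda_t)W_t^{(a)}$ is a Lie polynomial in $W_1^{(a)},\dots,W_{t-1}^{(a)}$. So the Lie algebra generated by $W_1^{(a)},\dots,W_q^{(a)}$ does not depend on $a$.

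Choose an integer $L>\lambda_q+\nu$, and let $J=5(L+q)$, $a=J+1$, $\mu_t=a+\lambda_t$. Since $\lambda_{q+1}\le\lambda_q+1<a$, the nonlinear terms of the exponential have exponents larger than $\mu_{q+1}$. Hence
\[
u_n:=h_n^{(a)}-\id=\sum_{t=1}^qn^{-\mu_t}W_t^{(a)}+\rho_n,
\]
where $\rho_n$ has a full asymptotic expansion with exponents at least $\mu_{q+1}$. Such expansions may be differenced term by term. For each fixed $j$ we get $\Delta^j\rho_n=O(n^{-\mu_{q+1}-j})$ and $\Delta^ju_n=O(n^{-a-j})$.

\emph{Step 2: Isolation of one coefficient.} Fix $\tau\le q$. The $q\times q$ matrix
\[
\big(n^{\mu_t+j}\Delta^jn^{-\mu_t}\big)_{1\le t\le q,\ J\le j<J+q}
\]
converges to $((-1)^j(\mu_t)_j)$. The limit is invertible by Vandermonde's determinant, since $(\mu)_j/(\mu)_J$ is a monic polynomial in $\mu$ of degree $j-J$. For large $n$ there is thus a bounded vector $(\beta_j(n))_j$ which the matrix maps to the $\tau$-th unit vector.

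Put $\kappa_j=\lfloor\beta_j(n)n^{L+j-J}\rfloor$ for $J\le j<J+q$, and $\kappa_j=0$ for the other $j<2J$. Let $A=\mu_\tau+J-L$, so that $\nu\le A<a+J$. Then
\begin{equation}\label{iso}
\begin{split}
\sum_j\kappa_j\Delta^ju_n
&=n^{L-J}\big(n^{-\mu_\tau}W_\tau^{(a)}+O(n^{-\mu_{q+1}})\big)+O(n^{-a-J})\\
&=n^{-A}\big(W_\tau^{(a)}+o(1)\big).
\end{split}
\end{equation}

\emph{Step 3: Realization by a short word.} Let $H=\lceil n^{1/5}\rceil$. For large $n$ and $j\ge J$ we have $|\kappa_j|\le n^{L+q}\le H^j$. Lemma~\ref{moments}, with $2J$ in place of $J$, provides integers $c_l$. Newton's formula
\[
u_{n+l}=\sum_{j<2J}\binom lj\Delta^ju_n+O(l^{2J}n^{-a-2J})
\]
shows that $\sum_lc_lu_{n+l}$ differs from \eqref{iso} by $O(H^{2J+1}n^{-a-2J})=O(n^{-a-J})$.

Let $w_n$ be the composition, in any order, of the maps $(h_{n+l}^{(a)})^{c_l}$. It has $O(H)$ factors of the form $\id\pm u_{n+l}+O(n^{-2a})$. Therefore
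\[
w_n=\id+\sum_lc_lu_{n+l}+O(H^2n^{-2a}).
\]
As $a=J+1$, the last error is also $O(n^{-a-J})$. So $W_\tau^{(a)}$ is $(A,\frac15)$-attainable.
\end{proof}

\subsection{Decay of the Fourier transform}

We use two standard facts for $s>1$ (cf., e.g., \cite[Chapter~1]{Ro}). There are cutoff functions of Gevrey order $s$. A compactly supported finite measure has a density of Gevrey order $s$ if and only if its Fourier transform is $O(\exp(-c|\zeta|^{1/s}))$ for some $c>0$.

\begin{prop}\label{fourier}
Assume Setting~\ref{loc}, let $\delta\in\{0,\frac15\}$ and $A_*\ge\nu$, and assume that the values at $0$ of the $(A,\delta)$-attainable fields with $A\le A_*$ span $\R^k$. Then there exist $r>0$ and $n_0$ such that for all $n\ge n_0$ and $x\in\R^k$ with $|x|\le r$ the law of $G_n(x)$ has a density of Gevrey order $A_*/(1-4\delta)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{fourier}]
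Fix $k$ such fields which are linearly independent at $0$. Choose $r$ so small that all maps and estimates involved are valid on the complex ball of radius $7r$. We can also arrange that, for every unit vector $\eta\in\R^k$, one of the $k$ fields satisfies
\begin{equation}\label{trans}
0<c_0\le|\langle\eta,W(x)\rangle|\le C_0\qquad(x\in\R^k,\ |x|\le5r).
\end{equation}
Fix $\sigma\in(1,\nu)$ and a cutoff $0\le\chi\le1$ of Gevrey order $\sigma$ which equals $1$ for $|x|\le2r$ and $0$ for $|x|\ge3r$. For $\zeta\in\R^k$ and $n\ge n_0$, with $n_0$ large, put
\[
f_n(x)=\E\big[\chi(G_n(x))e^{\ii\langle\zeta,G_n(x)\rangle}\big],\qquad v_n(x)=e^{-\ii\langle\zeta,x\rangle}f_n(x).
\]
For $|x|\le r$ the number $f_n(x)$ is the Fourier transform to be estimated. The function $f_n$ vanishes for $|x|\ge4r$, and all maps below are $C^1$-close to the identity. So all functions below are supported in $\{|x|\le5r\}$. We extend them by zero and write $\|\cdot\|_2$ for the norm of $L^2(\R^k)$.

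Let $R=|\zeta|$ be large. Choose $W$ according to \eqref{trans} with $\eta=\zeta/R$, and let $A$ and $w_n$ belong to $W$. Put $N=\lceil(C_0R)^{1/A}\rceil$. Choose an integer $H=O(N^\delta)$ such that for $N\le n\le2N$ the word $w_n$ has at most $H$ letters, all with time indices in $[n,n+H)$. Constants below do not depend on $\zeta$ or $n$.

\emph{Step 1: An energy inequality.} We have $f_n=\sum_ip_i\,f_{n+1}\circ g_{n,i}$. A change of variables gives $\|f\circ g_{n,i}^{\pm1}\|_2^2\le(1+C_1n^{-\nu})\|f\|_2^2$. Let
\[
b_n=\|f_n\|_2^2\prod_{n_0\le l<n}(1+C_1l^{-\nu}),
\]
so that $\|f_n\|_2^2\le b_n\le C\|f_n\|_2^2\le C'$. The variance identity yields
\begin{equation}\label{energy}
\sum_ip_i\|f_{n+1}\circ g_{n,i}-f_n\|_2^2=\sum_ip_i\|f_{n+1}\circ g_{n,i}\|_2^2-\|f_n\|_2^2\le b_{n+1}-b_n.
\end{equation}
In particular, $(b_n)$ is non-decreasing.

Let $N\le n\le2N$ and $\epsilon=(b_{n+H}-b_n)^{1/2}$. Since $g_{l,1}=\id$, inequality \eqref{energy} and the Cauchy--Schwarz inequality give $\|f_l-f_n\|_2\le C\sqrt H\epsilon$ for $n\le l\le n+H$. Using \eqref{energy} again, we get $\|f_n\circ g_{l,i}-f_n\|_2\le C\sqrt H\epsilon$ for $n\le l<n+H$. A change of variables gives the same bound for $g_{l,i}^{-1}$. We telescope along $w_n$, whose subwords are $\id+O(HN^{-\nu})$, and obtain
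\begin{equation}\label{inv}
\|f_n\circ w_n-f_n\|_2^2\le CH^3(b_{n+H}-b_n).
\end{equation}

\emph{Step 2: The amplitude varies slowly.} Write $\chi(x)=\int\widetilde\chi(\omega)e^{\ii\langle\omega,x\rangle}d\omega$, where $|\widetilde\chi(\omega)|\le C\exp(-c|\omega|^{1/\sigma})$. Then
\[
v_n=\E\int\widetilde\chi(\omega)e^{\ii P_\omega}d\omega,\qquad P_\omega(x)=\langle\omega,G_n(x)\rangle+\langle\zeta,G_n(x)-x\rangle.
\]
The phase $P_\omega$ extends holomorphically and is real at real points. For $n\ge N$ its gradient is bounded by $C\varrho$, where $\varrho=N+|\omega|+RN^{1-\nu}$. Cauchy's estimate on discs of radius $rN/\varrho$ around real points gives $|\partial_j^Ne^{\ii P_\omega}|\le(C\varrho)^N$. As $\int|\widetilde\chi(\omega)||\omega|^Nd\omega\le(CN^\sigma)^N$, it follows that
\[
\|\partial_j^Nv_n\|_2\le\big(C(N^\sigma+RN^{1-\nu})\big)^N.
\]
Plancherel's theorem and H\"older's inequality give $\|\partial_jv\|_2\le\|v\|_2^{1-1/N}\|\partial_j^Nv\|_2^{1/N}$. Recall that $\sigma<\nu\le A$. Whenever $n\ge N$ and $\|f_n\|_2\ge e^{-N}$, we conclude that
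\begin{equation}\label{slow}
\|\nabla v_n\|_2\le C(N^\sigma+RN^{1-\nu})\|f_n\|_2=o(R)\|f_n\|_2.
\end{equation}

\emph{Step 3: Contraction on each block.} Suppose that $\|f_n\|_2\ge e^{-N}$ for all $n\in[N,2N]$. For these $n$ we have $c\le Rn^{-A}\le1/C_0$. So \eqref{trans} gives $c\le|\langle\zeta,w_n(x)-x\rangle|\le2$ for $|x|\le5r$. Now
\[
f_n\circ w_n-f_n=\big(e^{\ii\langle\zeta,w_n-\id\rangle}-1\big)f_n+e^{\ii\langle\zeta,w_n\rangle}(v_n\circ w_n-v_n).
\]
The first term has norm at least $c\|f_n\|_2$. For the second we integrate $\nabla v_n$ along the maps $\id+t(w_n-\id)$, $0\le t\le1$, which are injective with Jacobians close to $1$. Its norm is at most $CR^{-1}\|\nabla v_n\|_2$, and this is $o(1)\|f_n\|_2$ by \eqref{slow}.

Together with \eqref{inv}, this gives $b_{n+H}\ge(1+cH^{-3})b_n$. We apply this to $\lfloor N/H\rfloor$ consecutive blocks and use the boundedness of $(b_n)$ to get
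\[
b_N\le C\exp(-cN/H^4)\le C\exp\big(-c'R^{(1-4\delta)/A_*}\big).
\]
If instead $\|f_n\|_2<e^{-N}$ for some $n\in[N,2N]$, then the same bound follows from $b_N\le b_n$.

Finally, fix $n\ge n_0$. For large $R$ we have $N\ge n$ and thus $\|f_n\|_2^2\le b_N$. Since $|\nabla f_n|\le CR$, we also have $|f_n(x)|^{k+2}\le CR^k\|f_n\|_2^2$ for every $x$. This is the required decay.
\end{proof}

\section{Lower estimates and the structure of the limit law}\label{lower}

Lemma~\ref{sharp} shows that the Gevrey order is never below $\nu$. Theorem~\ref{main} then collects our results, and Subsection~\ref{examples} illustrates them.

\subsection{A lower bound for the Gevrey order}

\begin{lemma}\label{sharp}
Assume Setting~\ref{set}, let $k\ge1$, and let $\Xi\colon\{1,\dots,m\}^\N\to\R^k$ satisfy $|\Xi(\omega)-\Xi(\omega')|\le Cn^{1-\nu}$ whenever $\omega$ and $\omega'$ agree in their first $n\ge1$ entries. Then $\Xi(X_1,X_2,\dots)$ has no density of Gevrey order $s<\nu$.
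\end{lemma}

\begin{proof}[Proof of Lemma~\ref{sharp}]
Suppose that $\varphi$ is such a density. We may assume that $s>1$. The range of $\Xi$ is compact, and we choose a point $z$ of maximal norm in it. All derivatives of $\varphi$ vanish at $z$. By Taylor's formula,
\[
\varphi(x)\le\inf_{q\in\N}C^{q+1}(q!)^{s-1}|x-z|^q\le C\exp\big(-c|x-z|^{-1/(s-1)}\big)
\]
near $z$. So the ball of radius $Cn^{1-\nu}$ around $z$ has probability at most $C\exp(-cn^{(\nu-1)/(s-1)})$. Prescribing the first $n$ samples shows that it has probability at least $(\min_ip_i)^n$. For $s<\nu$ and large $n$ these bounds contradict each other.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Assume Setting~\ref{set}, let $\cL$ be the Lie algebra generated by the fields $W_{i,t}$ in \eqref{Q}, and for a finite word $w$ let $\mu_w$ be the law of $\Theta_\infty$ given that the samples begin with $w$. Then there exist $N\in\N$, $s<\infty$, and connected analytic submanifolds $M_w$, $w\in\{1,\dots,m\}^N$, such that
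\begin{enumerate}[(i)]
\item $\mu_w$ has a density of Gevrey order $s$ on $M_w$, and $T_yM_w=\cL(y)$ for all $y\in M_w$,
\item if the Lie brackets of length at most $\ell$ of the fields $V_i-V_j$ span $\cL(y)$ for all $y\in\Sigma$, then one can take $s=\ell\nu$,
\item if $\dim M_w\ge1$, then $\mu_w$ has no density of Gevrey order less than $\nu$ on $M_w$,
\item the law of $\Theta_\infty$ is absolutely continuous if and only if $\cL(y)=\R^d$ for all $y\in\Sigma$, and its density then has Gevrey order $s$ but no Gevrey order less than $\nu$,
\item for every real analytic $h\colon\R^d\to\R$ it holds almost surely that
\[
\P\big(h(\Theta_\infty)=0\,\big|\,X_1,\dots,X_N\big)\in\{0,1\},
\]
and
\item with $k_*=\min_{y\in\Sigma}\dim\cL(y)$, there exists $C$ such that for all $\vartheta\in\R^d$, $\varepsilon>0$, $n\in\N$ it holds that
\[
\P(|\Theta_n-\vartheta|\le\varepsilon)\le C(\varepsilon+n^{1-\nu})^{k_*}.
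\]
\end{enumerate}
If $\nu$ is irrational, then $\cL=\cI$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\omega\in\{1,\dots,m\}^\N$, and let $y\in\Sigma$ be the limit of the corresponding trajectory. Let $M$ be a local leaf at $y$, with chart $\psi$ and dimension $k$. If $k=d$, we take $\psi$ to be a translation.

We first show that $Y_n(\omega)\in M$ for large $n$. For $l>n$, equation \eqref{Y} gives
\[
Y_n(\omega)=g_{n+1,\omega_{n+1}}^{-1}\circ\dots\circ g_{l,\omega_l}^{-1}(Y_l(\omega)).
\]
These compositions are uniformly Lipschitz near $y$, and $Y_l(\omega)\to y$. So $Y_n(\omega)$ is the limit, as $l\to\infty$, of their values at $y$. By Lemma~\ref{leaf} these values lie in $M$, within distance $O(n^{1-\nu})$ of $y$. As $M$ is closed near $y$, the claim follows.

Applying Lemma~\ref{leaf} forward in time, we obtain the following. For any compact neighborhood of $y$ in $M$ there is an $n(\omega)$ such that, along every sample sequence which agrees with $\omega$ up to time $n(\omega)$, all $Y_l$ with $l\ge n(\omega)$ lie in this neighborhood. The limit $\Theta_\infty$ then lies there too. If $k=0$, this says that $\Theta_\infty=y$ for all these sequences.

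Let $k\ge1$. The maps $\psi\circ g_{n,i}\circ(\psi|_M)^{-1}$ satisfy Setting~\ref{loc}. The coefficients of their logarithms are the restrictions of the $W_{i,t}$ to $M$, written in the chart. These generate a Lie algebra of rank $k$ at $0$. By Proposition~\ref{attain}, Proposition~\ref{fourier} applies with $\delta=\frac15$ and some $A_*$. Under the hypothesis of (ii) it applies with $\delta=0$ and $A_*=\ell\nu$. This follows from \eqref{comm}, because $\gamma(V_i-V_1)$ is $(\nu,0)$-attainable by \eqref{Y}.

Take $r,n_0$ from Proposition~\ref{fourier}. Choose the neighborhood above inside $\{|\psi|\le r\}$, and choose $n(\omega)\ge n_0$. Let $w$ be a word of length $N\ge n(\omega)$ which agrees with $\omega$ up to time $n(\omega)$. Given $w$, the point $Y_N$ is deterministic and $\psi(\Theta_\infty)=G_{N+1}(\psi(Y_N))$. So $\mu_w$ has a density of Gevrey order $A_*/(1-4\delta)$ on $M$.

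The cylinders $[\omega_1,\dots,\omega_{n(\omega)}]$ form an open cover of the compact space $\{1,\dots,m\}^\N$. Take a finite subcover, let $N$ be the largest length in it, and let $s$ be the largest of the associated orders. This proves (i) and (ii).

Item (iii) follows from Lemma~\ref{sharp}, applied in a chart to $\Theta_\infty$ as a function of the samples after time $N$. Next, the law of $\Theta_\infty$ is a convex combination of the $\mu_w$ with positive weights, and $\Sigma$ is the union of their supports. So the law is absolutely continuous exactly when all $M_w$ have dimension $d$. With Lemma~\ref{sharp} this gives (iv).

An analytic function on the connected manifold $M_w$ vanishes either identically or on a null set. This gives (v). By (i), each $\mu_w$ assigns mass at most $C\varepsilon^{k_*}$ to any ball of radius $\varepsilon$. Since $|\Theta_n-\Theta_\infty|\le Cn^{1-\nu}$, item (vi) follows. The last assertion is Proposition~\ref{ideal}.
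\end{proof}

Items (ii) and (iii) match when $\ell=1$. We do not determine the optimal Gevrey order in the other cases. For rational $\nu$ we do not claim that $\cL=\cI$, and the criterion in (iv) is to be read from \eqref{Q}.

\subsection{Examples}\label{examples}

\subsubsection{The quadratic problem}
Let $F_i(\theta)=\frac\alpha2|\theta-x_i|^2$, where the $x_i$ are not all equal. This is the problem of \cite{JW} with finitely many data points. Here $Z_{i,k}=-\frac{\alpha^k}{k}(\theta-x_i)$, so $\cL=\cI$ consists of the constant fields in the span of the $x_i-x_j$. The $M_w$ are open subsets of affine spaces parallel to this span, and the optimal Gevrey order is $\nu$.

\subsubsection{Components of different dimensions}
Let $d=1$, $F_1=\theta^2/2$, $F_2=\theta^2$, and $\gamma=\xi=1$. Then $\Theta_\infty=\prod_{n\ge1}(1-X_nn^{-\nu})$. If $X_1=1$, this product is $0$. If $X_1=2$, it is bounded away from $0$, and $V_1-V_2$ does not vanish there. So the law is the sum of an atom and a smooth density.

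\subsubsection{A density without H\"ormander's condition}
Consider the two-layer linear network $F_i(a,b)=\frac12\rho_i^2$, where $\rho_i=ab-y_i$, $i\in\{1,2\}$, and $y_1\ne y_2$. In the coordinates $u=a+b$, $v=a-b$ let $H_\pm=u\partial_u\pm v\partial_v$. Then $V_i=-\rho_iH_-$. All gradients and all their brackets are therefore tangent to the hyperbolas $uv=\text{const}$.

Discrete steps are known to break such conservation laws (cf., e.g., \cite{Ku}). Here this effect creates a density. The ideal $\cI$ contains $H_-$. Modulo function multiples of $H_-$ we have
\[
Z_{i,2}\equiv-\tfrac12\rho_i^2H_+,\qquad [H_-,Z_{1,2}-Z_{2,2}]\equiv\tfrac12(y_1-y_2)(u^2+v^2)H_+.
\]
So $\cI$ has rank $2$ wherever $uv\ne0$. Let $\nu>1$ be irrational, let $uv\ne0$ at $\xi$, and let $\gamma$ be so small that the iterates stay in a compact subset of $\{uv\ne0\}$. Then $\Theta_\infty$ has a smooth density on $\R^2$.

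\subsubsection{Smooth losses can produce Cantor measures}
Let $t_n=-\sum_{l\le n}\gamma_l$. Choose $\varphi\in C_c^\infty(\R)$ which equals $4^{-n}/\gamma_n$ near $t_{n-1}$ for every $n\in\N$. Such a function exists, because these values decay exponentially while the gaps between the $t_n$ decay polynomially. Take $\xi=0$ and the equally likely losses $F_\pm(\theta)=\theta_1\pm\varphi(\theta_1)\theta_2$. Then
\[
\Theta_n=\Big(t_n,\ \sum_{l\le n}\pm4^{-l}\Big)
\]
with independent signs. The limit law is a Cantor measure of dimension $\frac12$. So analyticity cannot be weakened to smoothness in Theorem~\ref{main}.

\end{document}
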